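# Alternating the largest extension of a closure system with its dual

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest extension of a finite closure system is atomistic, and the dual construction gives a coatomistic lattice. We ask what happens when the two constructions are applied in turn, and we answer this for every closure system on a finite nonempty set. The answer depends on one invariant $d\in\{1,2,\dots,\infty\}$, defined from the congruences of the first extension. If $d=1$, the process stops after that extension. If $2\le d<\infty$, the number of irreducible elements after $k$ steps is a $(d-1)$-fold exponential of $\Theta(k)$, and only finitely many simple lattices ever appear as sublattices. If $d=\infty$, this number is a tower of exponentials of height $k/2+O(1)$, and every finite lattice eventually appears as a sublattice. All values of $d$ occur, and $d=\infty$ occurs on four points.

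**Keywords.** Closure system, Largest extension, Meet-irreducible element, Congruence, Lattice embedding.

## 1 Introduction

Among the closure systems on a finite set $S$ that contain a given system $\mathbb F$ as a sublattice, there is a largest one, $\mathbb F_{max}$. Its study goes back to Adaricheva and Nation [1, 7], and Ganter and Reppe [4] described it by the non-unit implications of $\mathbb F$. Like the construction of Tischendorf [8], it embeds a finite lattice into an atomistic one. Ennaoui, Maafa and Nourine [2] showed how to compute its meet-irreducible sets from those of $\mathbb F$, and asked whether their number is polynomially bounded.

The largest extension thus keeps the ground set, makes every point an atom, and may create meet-irreducible elements. Applied to the dual lattice, it keeps the number of meet-irreducible elements and gives a coatomistic lattice, but it may create join-irreducible elements that are not atoms. This suggests the following question, which to our knowledge has not been considered.

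*If the two constructions are applied alternately, does the process stop? If not, how fast does it grow, and which lattices does it produce?*

Our contribution is a classification of all finite closure systems with respect to this question. Let $d$ be the least number of surjective homomorphisms, each with atomistic and coatomistic fibres, that collapse $\mathbb F_{max}$ to a point, with $d=\infty$ if this is impossible. Let $n_k$ be the size of the ground set after $k$ alternations. We show in Theorem 1 that the process stops exactly when $d=1$, and that $n_k$ is a $(d-1)$-fold exponential of $\Theta(k)$ when $2\le d<\infty$.

Second, when $d=\infty$, we show that $n_k$ is a tower of height $k/2+O(1)$. This is also exactly the case in which every finite lattice eventually occurs as a sublattice. The implied constants depend on $\mathbb F$. As a by-product, the question of [2] has a negative answer.

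## 2 Preliminaries

Ground sets are finite and nonempty. General background can be found in [3, 5].

**Closure system.** A closure system $\mathbb F$ on $S$ is an intersection-closed family containing $S$. Its members are *closed* and their complements are *open*. The open sets form a lattice dual to $\mathbb F$, in which the join is the union. A lattice is *atomistic* if every element is a join of atoms, and *coatomistic* if its dual is atomistic.

**Largest extension.** Let $\Phi$ be the closure operator of $\mathbb F$. Put $X^\circ=\{x\mid \Phi(x)\subseteq X\}$, the union of the closed subsets of $X$. The characterization in [1] can be written as
$$\mathbb F_{max}=\{X\subseteq S\mid X^\circ\in\mathbb F\cup\{\emptyset\}\}.\tag{1}$$
Indeed, these are the sets that include the join of any two members of $\mathbb F$ they include, and they form a closure system because $(X\cap Y)^\circ=X^\circ\cap Y^\circ$. The empty set and all singletons belong to $\mathbb F_{max}$.

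**Irreducible sets.** We call the complement $U$ of a meet-irreducible closed set *irreducible*. It has a largest proper open subset $U_*$, its *lower part*. The elements of $U\setminus U_*$ are the *roots* of $U$, and $U$ is a *child* of each of its roots. Thus the children of $x$ are the minimal open sets containing $x$. We say that $U$ is *compound* if $U_*\ne\emptyset$.

**Transposition.** The system $\mathbb F^\top$ has the irreducible sets as its points. Its closed sets are the families $\{U\mid U\subseteq W\}$ with $W$ open. It is dual to $\mathbb F$ as a lattice, and the closure of a point $U$ consists of the irreducible subsets of $U$.

**Definition 1.** The *alternating sequence* of $\mathbb F$ is given by
$$\mathbb F_0=\mathbb F_{max},\qquad \mathbb F_{k+1}=(\mathbb F_k^\top)_{max}.$$
We write $S_k$ for the ground set of $\mathbb F_k$, and $n_k=|S_k|$.

So $\mathbb F_k$ has $n_k$ join-irreducible and $n_{k+1}$ meet-irreducible elements, and its dual is a sublattice of $\mathbb F_{k+1}$. We refer to $\mathbb F_k$ as *level* $k$. The children of an element of $S_k$ are elements of $S_{k+1}$, so we can also speak of its *descendants*.

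**Definition 2.** The *depth* of a finite lattice $L$ is the least $d$ for which there are surjective lattice homomorphisms $L=L_d\to\dots\to L_0$, with $|L_0|=1$, all of whose fibres are atomistic and coatomistic. If there is no such $d$, the depth is $\infty$.

This notion is self-dual. It is an instance of the Mal'cev product of classes of lattices, for which see [6].

**Notation.**

- For $X\subseteq S_k$, let $H(X)=\{U\in S_{k+1}\mid U\cap X\neq\emptyset\}$. The family of its minimal members is
$$A(X)=\{U\in S_{k+1}\mid U\cap X\ne\emptyset,\ U_*\cap X=\emptyset\}.$$
Every member of $A(X)$ has a root in $X$, and $A(x)$ is the set of children of $x$.
- For $x,y\in S_k$, write $x\prec y$ if $x\in U_*$ for some child $U$ of $y$. This relation is irreflexive. Write $x\sim y$ if $x$ and $y$ have a common child. These are the two kinds of join-dependency [3] distinguished by the arrow relations of [5].
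- A *loop* is a closed walk in some $S_k$ whose steps are $\prec$ or $\sim$, with at least one step $\prec$. A *cycle* is a loop all of whose steps are $\prec$.
- We put $\exp_0(t)=t$, $\exp_{j+1}(t)=2^{\exp_j(t)}$, $\operatorname{tow}(j)=\exp_j(1)$ and $[r]=\{1,\dots,r\}$.

## 3 Irreducible sets of the next extension

We begin with a description of level $k+1$ in terms of level $k$.

**Lemma 1.** *A family $\mathcal U\subseteq S_{k+1}$ is open if and only if $A(Y)\subseteq\mathcal U\subseteq H(Y)$ for some $Y\subseteq S_k$. Exactly one such $Y$ is closed, and we call it the support of $\mathcal U$. For an open family $\mathcal U$ with support $Y$:*

1. *If $\mathcal U\subseteq H(X)$ with $X$ closed, then $Y\subseteq X$.*
2. *If $\mathcal U$ is an antichain, then $\mathcal U=A(Y)$.*
3. *If $\mathcal U$ is a child of $U$, then $\mathcal U=A(Y)\cup\{U\}$.*

**Proof:** The open sets of $\mathbb F_k^\top$ are the families $H(Y)$. By (1), $\mathcal U$ is open exactly when the irreducible sets including a member of $\mathcal U$ form such a family. The family $H(Y)$ depends only on the closure of $Y$, and $H$ is an order embedding on closed sets. This gives the first two assertions and item 1. Item 2 is immediate, and item 3 follows from the minimality of a child. $\square$

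For $x\in U\in S_{k+1}$, put $[x,U]=A(x)\cup\{U\}$.

**Lemma 2.** *The family $[x,U]$ is a child of $U$ with support $\{x\}$. If $x$ is a root of $U$, it equals $A(x)$ and has empty lower part. If $x\in U_*$, its lower part is $A(x)$ and its only root is $U$.*

**Proof:** Every nonempty open subset of $H(x)$ has support $\{x\}$, and so includes $A(x)$. $\square$

In particular, every compound $U$ has a compound child whose only root is $U$. We fix one of the form $[x,U]$ and denote it by $U^+$. It is not an antichain, since $x$ has a child inside $U_*$.

**Lemma 3.** *Let $k\ge1$. Every set of compound elements of $S_k$ is closed. So is every pair containing a compound element.*

**Proof:** We apply (1) to $\mathbb F_{k-1}^\top$. The family $X^\circ$ is a down-set for inclusion. If all members of $X$ are compound, it is therefore empty. If $X$ is a pair with a compound member, then $X^\circ$ is empty or has a greatest member, so it belongs to $\mathbb F_{k-1}^\top$. $\square$

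The next lemma produces many irreducible sets at once.

**Lemma 4.** *Let $g\in S_k$ and $I\subseteq S_k\setminus\{g\}$, with $I$ and $X=I\cup\{g\}$ closed. Suppose that for every $u\in I$ some child $\beta$ of $g$ satisfies $\beta_*\cap I=\{u\}$. Then $A(X)$ is irreducible, and every child of $g$ disjoint from $I$ is one of its roots. At least one such child exists. Moreover, if $u\in I$ and no $x\in X$ satisfies $x\prec u$, then $A(u)\subseteq A(X)_*$.*

**Proof:** An open subset of $A(X)$ is of the form $A(Y)$ with $Y\subseteq X$. If $g\in Y$ and $u\in I\setminus Y$, the child $\beta$ given for $u$ lies in $A(Y)\setminus A(X)$, which is impossible. Hence every proper open subset has $Y\subseteq I$ and lies in $H(I)$.

Since $I$ is closed, $g$ has a child disjoint from $I$. Every such child belongs to $A(X)\setminus H(I)$. So $A(X)$ is irreducible and these children are roots. The last hypothesis gives $A(u)\subseteq A(X)$, and this inclusion is proper. $\square$

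**Corollary 1.** *Suppose that $x\prec y$, that $y\not\prec x$ and that $y$ is compound. Then $A(\{x,y\})$ is irreducible with lower part $A(x)$, and every child of $y$ avoiding $x$ is one of its roots.*

**Proof:** Use Lemmas 3 and 4 with $I=\{x\}$. The proper open subsets are $\emptyset$ and $A(x)$. $\square$

## 4 Filtrations of the successive extensions

Call $T\subseteq S_k$ *saturated* if every child of an element of $T$ is a subset of $T$. The following lemma is the standard description of congruences [3, 5], adapted to our setting.

**Lemma 5.** *If $T$ is saturated, then $W\cap T$ is open for every open $W$. The congruences of the lattice of open sets are exactly the kernels of the maps $W\mapsto W\cap T$ with $T$ saturated.*

**Proof:** Each $x\in W\cap T$ has a child inside $W$, and that child lies in $T$. So $W\cap T$ is open, and the map preserves joins and meets.

Conversely, given a congruence $\equiv$, let $T=\{x\mid S_k\setminus\{x\}\not\equiv S_k\}$. Joining with $S_k\setminus\{x\}$ shows that congruent sets have the same trace on $T$. The meet of $W$ with all sets $S_k\setminus\{y\}$, $y\notin T$, is congruent to $W$ and lies in $W\cap T$. It therefore equals $W\cap T$. Thus $W\cap T$ is open and congruent to $W$. Taking for $W$ a child of an element of $T$ shows that $T$ is saturated. $\square$

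**Lemma 6.** *If $T\subseteq S_k$ is saturated, so is the set $T'=\{U\in S_{k+1}\mid U\subseteq T\}$ of children of its elements.*

**Proof:** Let $\Gamma$ be a child of $U\in T'$, with support $X$. The members of $A(X\cap T)$ are subsets of $T$, and hence belong to $A(X)$. Thus $A(X\cap T)\cup\{U\}$ is an open subset of $\Gamma$ containing $U$. It equals $\Gamma$, so $\Gamma\subseteq T'$. $\square$

A *filtration* of length $d$ is a chain $\emptyset=T_0\subseteq\dots\subseteq T_d=S_k$ of saturated sets. Its *fibres* are the lattices
$$L(i,W)=\{Z\subseteq T_i\mid Z\text{ open},\ Z\cap T_{i-1}=W\},$$
where $W\subseteq T_{i-1}$ is open. The filtration is *good* if all its fibres are atomistic and coatomistic. By Lemma 5, the depth of $\mathbb F_k$ is the least length of a good filtration.

The *height* $h(x)$ is the least $i$ with $x\in T_i$. The roots of an irreducible set all have the greatest height occurring in it. By Lemma 6, a filtration induces one on every later level, and a child has the height of its roots. A filtration is *strict* if $x\prec y$ implies $h(x)<h(y)$. Equivalently, $U_*=U\cap T_{i-1}$ for every irreducible $U$ of height $i$.

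The next lemma shows that, for a strict filtration, one step changes the fibres very little.

**Lemma 7.** *Consider a strict filtration of level $k$. Every fibre of height $i$ of the induced filtration of level $k+1$ is the direct product of a Boolean lattice and the dual of some $L(i,W)$. Every $L(i,W)$ occurs in this way. For $i=1$ the Boolean factor is trivial.*

**Proof:** Let $\mathcal W\subseteq T'_{i-1}$ be open, and let $X$ be the trace of its support on $T_{i-1}$. The members of $\mathcal W$ are subsets of $T_{i-1}$, so they all meet $X$. Hence $A(X)\subseteq\mathcal W\subseteq H(X)$. The set $W=T_{i-1}\setminus X$ is open. Every open $W\subseteq T_{i-1}$ arises in this way, from $\mathcal W=A(T_{i-1}\setminus W)$.

Put $R=T'_i\setminus T'_{i-1}$ and $P=\{U\in R\mid U_*\subseteq W\}$. We claim that, for $\mathcal B\subseteq R$, the family $\mathcal W\cup\mathcal B$ is open if and only if
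$$\mathcal B\cap P=\{U\in P\mid U\not\subseteq Z\}\quad\text{for some }Z\in L(i,W).\tag{2}$$

First, suppose that it is open, with support $Y$. No irreducible subset of $W$ includes a member of $\mathcal W\cup\mathcal B$, so $Y\cap W=\emptyset$. Therefore $P\cap A(Y)=P\cap H(Y)=P\cap\mathcal B$. So (2) holds with $Z=W\cup\bigcup(P\setminus\mathcal B)$.

Conversely, assume (2) and put $Y=T_i\setminus Z$. By strictness, the members of $R\setminus P$ meet $X$, so $\mathcal W\cup\mathcal B\subseteq H(Y)$. A member of $A(Y)$ of height less than $i$ lies in $A(X)\subseteq\mathcal W$. Any other member of $A(Y)$ lies in $P$ and is not a subset of $Z$, so it lies in $\mathcal B$. This proves the claim.

Each $Z\in L(i,W)$ is the union of $W$ and the members of $P$ that it includes. So the fibre over $\mathcal W$ is the product of the dual of $L(i,W)$ with $2^{R\setminus P}$. For $i=1$ we have $P=R$. $\square$

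**Proposition 1.** *Suppose that $\mathbb F_0$ has finite depth $d$. Then no level has a loop, and $n_k\le\exp_{d-1}(O(k))$. Up to isomorphism, only finitely many simple lattices are sublattices of the $\mathbb F_k$.*

**Proof:** A good filtration is strict. Indeed, an irreducible $U$ of height $i$ is join-irreducible in the fibre over $W=U\cap T_{i-1}$. It is therefore an atom of this fibre, and $U_*=W$.

Fix a good filtration of $\mathbb F_0$ of length $d$. By Lemma 7 and induction, all induced filtrations are good, and each fibre is the product of a Boolean lattice with a fibre of level $0$ or its dual. Strictness excludes loops.

Let $t^i_k$ be the number of elements of $S_k$ of height at most $i$. Irreducible sets are atoms of fibres, so $t^1_k$ is bounded. Level $k$ has at most $2^{t_k^{i-1}}$ fibres of height $i$. Each has length at most $t^i_k$, and hence at most $c+t^i_k$ atoms, where $c$ depends only on $\mathbb F_0$. Thus
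$$t^i_{k+1}\le d\,2^{t_k^{i-1}}(c+t^i_k).$$
It follows that $\log(c+t^i_k)=O\big(k+\sum_{j<k}t_j^{i-1}\big)$. Induction on $i$ gives $t^i_k\le\exp_{i-1}(O(k))$.

Finally, let $L$ be a nontrivial simple sublattice of the open sets of some level. Take the least $i$ for which $W\mapsto W\cap T_i$ is not constant on $L$. This map embeds $L$ into a fibre, and then into a direct factor of it. So $L$ embeds into the two-element chain, a fibre of level $0$, or the dual of such a fibre. $\square$

## 5 Sequences without loops

Throughout this section we assume that no level has a loop.

Partition $S_0$ into the classes of the equivalence generated by $\sim$. The relation $\prec$ induces an acyclic relation on these classes, and hence a partial order. Let $\ell$ be the number of classes in a longest chain. Let $h(x)$ be the number of classes in a longest chain ending at the class of $x$. This defines a filtration of length $\ell$, which we call *canonical*.

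**Lemma 8.** *The canonical filtration induces a strict filtration on every level.*

**Proof:** Any two children of an element $x$ are roots of $A(x)$, and elements related by $\sim$ have a common child. Hence the descendants of a class in a given level are connected under $\sim$.

Let $x\prec y$, where $y$ descends from the class $C$. The union of the classes $D\le C$ is saturated. By Lemma 6, $x$ descends from some $D\le C$. If $D=C$, we obtain a loop. So $D<C$ and $h(x)<h(y)$. $\square$

The relation $\prec$ now passes to all descendants.

**Lemma 9.** *If $x\prec y$, then every child $V$ of $y$ has a child with lower part $A(x)$. In particular, $U\prec V$ for every child $U$ of $x$.*

**Proof:** If $x\in V$, then $x\in V_*$ because $h(x)<h(y)$, and we take $[x,V]$.

Otherwise $V\in A(\{x,y\})$, and we choose a child $\Gamma\subseteq A(\{x,y\})$ of $V$. Its members are children of $x$ or of $y$, so strictness gives $\Gamma_*=\Gamma\cap A(x)$. By Lemma 2, either $\Gamma_*=A(x)$ or $\Gamma=A(y)$. The second case is impossible, because a child of $y$ with $x$ in its lower part does not belong to $A(\{x,y\})$. $\square$

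We next show that a fibre which is not atomistic would destroy strictness two levels later.

**Proposition 2.** *The canonical filtration is good, and $\mathbb F_0$ has depth $\ell$.*

**Proof:** A good filtration is strict, so its length is at least $\ell$. It remains to prove that the canonical filtration is good. By Lemma 7, it suffices to show that all fibres on all levels are atomistic.

Suppose that a fibre $L(i,W)$ of level $k$ has a join-irreducible element $Z$ whose lower cover $Z_-$ differs from $W$. Choose $y\in Z\setminus Z_-$, $x\in Z_-\setminus W$ and a child $U\subseteq Z_-$ of $x$. Both $x$ and $y$ have height $i$.

The family $\mathcal X=\{V\in S_{k+1}\mid V\subseteq Z\}$ is closed. The irreducible set $A(y)$ meets $\mathcal X$ and has empty lower part, so $A(y)\in A(\mathcal X)$. Choose a child $\Omega\subseteq A(\mathcal X)$ of $A(y)$. By Lemma 1, $\Omega=A(\mathcal Y)$ for a closed family $\mathcal Y\subseteq\mathcal X$. It has the following property.

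$(*)$ *If $z\in Z$, $z\prec t$ and $\mathcal Y$ contains a child $V$ of $t$, then $\mathcal Y$ contains a child of $z$.*

Indeed, Lemma 9 gives a child $\Gamma$ of $V$ with $\Gamma_*=A(z)$. If $\mathcal Y$ missed $A(z)$, then $\Gamma\in A(\mathcal Y)\subseteq A(\mathcal X)$. This is impossible, since $A(z)$ meets $\mathcal X$.

By (1), $\mathcal Y^\circ=\{V\mid V\subseteq Z'\}$ for an open set $Z'\subseteq Z$. We show by induction on height that every $V\in\mathcal Y$ lies in $\mathcal Y^\circ$. For $z\in V_*$, property $(*)$ gives a child of $z$ in $\mathcal Y$. That child has smaller height than $V$, so $z\in Z'$. Thus $V_*\subseteq Z'$, all irreducible subsets of $V$ belong to $\mathcal Y$, and $V\in\mathcal Y^\circ$.

Since $\mathcal Y$ meets $A(y)$, we have $y\in Z'$. The set $Z'\cup W$ belongs to the fibre and lies in $Z$ but not in $Z_-$. It therefore equals $Z$. So $Z'$ contains $x$ and all other roots of $U$. By $(*)$ it also includes $U_*$. Hence $U\in\mathcal Y$.

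Now put $\mathcal Y'=\{U\}\cup\{V\in\mathcal Y\mid h(V)<i\}$. By strictness, the lower part of a member of $A(\mathcal Y')$ contains only elements of height less than $i$, so it misses $\mathcal Y$. Hence $A(\mathcal Y')\subseteq\Omega$. This open family contains $A(x)$. It does not contain $A(y)$, because $y\notin U$. Thus $A(x)\in\Omega_*$ and $A(x)\prec A(y)$. Both have height $i$, which contradicts Lemma 8. $\square$

The upper bound of Proposition 1 is always attained.

**Proposition 3.** *If $\ell\ge2$, then $n_k\ge\exp_{\ell-1}(\Omega(k))$.*

**Proof:** Given a nontrivial $\sim$-walk, the common children of its consecutive terms form a shorter $\sim$-walk. So any two elements of a class have a common descendant. A longest chain of classes and Lemma 9 now give elements $x_1\prec\dots\prec x_\ell$ on some level $k_0$.

Let $x\prec y$ on level $k_0$. Write $\nu_k(y)$ for the number of compound descendants of $y$ in $S_k$. It is positive for $k>k_0$. We prove, for $k>k_0$, that
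$$\nu_{k+2}(y)\ge\nu_{k+1}(y)+\nu_k(y),\qquad \nu_{k+3}(y)\ge2^{\nu_k(x)}-1.\tag{3}$$

First, fix a descendant $z\in S_k$ of $x$. By Lemma 9 and Corollary 1, each compound descendant $t\in S_k$ of $y$ gives a compound descendant $A(\{z,t\})\in S_{k+2}$. These are antichains with distinct supports. Each compound descendant $V\in S_{k+1}$ gives $V^+$. These have distinct roots and are not antichains. This proves the first inequality.

Second, fix a compound descendant $g\in S_{k+1}$ of $y$. Let $J$ consist of the elements $z^+$, where $z\in S_k$ is a compound descendant of $x$. For each such $z$, Lemma 9 gives a child of $g$ with lower part $A(z)$, and $A(z)\cap J=\{z^+\}$. The elements of $J$ have equal height, smaller than $h(g)$. By Lemmas 3 and 4, the families $A(I\cup\{g\})$ with $\emptyset\ne I\subseteq J$ are distinct compound descendants of $g$ in $S_{k+3}$. This proves the second inequality.

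The first inequality in (3) gives $\nu_k(x_2)\ge2^{\Omega(k)}$. Applying the second one $\ell-2$ times finishes the proof. $\square$

## 6 Sequences with a loop

We first show that the steps $\sim$ of a loop can be eliminated.

**Proposition 4.** *If some level has a loop, then some level has a cycle.*

**Proof:** Suppose that no level has a cycle. Then Corollary 1 applies whenever $x\prec y$ and $y$ is compound.

*First, we find a loop of length two.* Take a loop $(w_i)_{i\in\mathbb Z/m}$ of least length over all levels. Let $U_i$ be a child of $w_i$ that witnesses the step from $w_{i-1}$ to $w_i$. The families $[w_{i-1},U_i]$ show that $(U_i)$ is a loop of the next level with the same types of steps. We may therefore assume that every step $\prec$ ends at a compound element.

The loop has consecutive steps $w_{j-1}\prec w_j\sim w_{j+1}$. Suppose that $m\ge3$. We distinguish three cases.

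- If $w_{j-1}$ is a root of $U_{j+1}$, then $w_{j-1}\prec w_j\sim w_{j-1}$.
- If $w_{j-1}\in(U_{j+1})_*$, then $w_{j-1}\prec w_{j+1}$.
- If $w_{j-1}\notin U_{j+1}$, then Corollary 1 gives $U_{j-1}\prec U_{j+1}$.

Each case gives a shorter loop. Hence $m=2$, and $x_{k_0}\prec y_{k_0}\sim x_{k_0}$ for two elements of some level $k_0$.

*Second, we follow this loop through the later levels.* Let $x_{k_0+1}$ be a common child of the two elements, and let $y_{k_0+1}$ be a child of $y_{k_0}$ with $x_{k_0}$ in its lower part. Put
$$x_{k+2}=A(y_k),\qquad y_{k+2}=[x_k,y_{k+1}].$$
By Lemma 2, $x_{k+1}$ is always a common child of $x_k$ and $y_k$. For $k>k_0$, the element $y_k$ is compound and is the only root of $y_{k+1}$, and $(y_{k+1})_*=A(x_{k-1})$.

For $k>k_0$, let $Z_k=\{z\ne x_k\mid z\prec y_k\}$. This set is nonempty, since it contains any child of $x_{k-1}$ that avoids $y_{k-1}$. Call $z\in Z_k$ *spare* if it lies outside $x_{k+1}\cup y_{k+1}$. Equivalently, $z$ is a child of neither $x_{k-1}$ nor $y_{k-1}$. We need two facts.

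(a) *Every $z\in Z_k$ has a spare child. If $z$ is compound, then $z^+$ is spare.* Every child $V$ of $z$ satisfies $V\prec y_{k+1}$, by Lemma 2 if $z\in y_{k+1}$ and by Corollary 1 otherwise. The pair $\{x_k,y_k\}$ is closed, so some child of $z$ avoids it. For the second assertion, recall that $z$ is the only root of $z^+$.

(b) *If $z\in Z_k$ is spare, then $p(z)=A(\{z,y_k\})$ is a compound element of $Z_{k+2}$ that is not spare.* By Corollary 1, $p(z)$ has lower part $A(z)$ and has both $x_{k+1}$ and $y_{k+1}$ as roots. It thus lies in $A(x_{k+1})=(y_{k+3})_*$. It differs from $x_{k+2}$, which is not compound.

*Finally, we construct a cycle.* By (a) and (b), for large $k$ the set $Z_{k-1}$ contains two compound elements, one spare and one not. By (a), $Z_k$ then contains two distinct compound spare elements $z_1,z_2$. Put
$$p_j=p(z_j),\qquad q_j=p(z_j^+)=A(\{z_j^+,y_{k+1}\})\qquad(j=1,2).$$
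Since $z_1^+\in(p_1)_*$, we have $p_1\notin q_1$. The members of $p_1$ are children of $z_1$ or of $y_k$, so $z_2^+\notin p_1$. As $p_1$ is a child of $y_{k+1}$, Corollary 1 shows that $p_1$ is a root of $q_2$.

Now $p_1\prec y_{k+2}$, and $q_1$ is a child of $y_{k+2}$ avoiding $p_1$. By Corollary 1, $q_1$ has a child with lower part $A(p_1)$, and $q_2\in A(p_1)$. So $q_2\prec q_1$. By symmetry $q_1\prec q_2$, a contradiction. $\square$

We shall use a cycle to encode sets of implications. All implications below have the form $B\to x$ with $B\neq\emptyset$ and $x\notin B$.

**Definition 3.** A set $\Sigma$ of implications on $X$ is *realized* on level $k\ge1$ if $X$ can be identified with a set of compound elements of $S_k$ so that the following holds. For each $B\to x$ in $\Sigma$, some $\beta\in S_{k+1}$ has $x$ as its only root and satisfies $\beta_*\cap X=B$.

We identify each implication with a chosen $\beta$. Then $\Sigma$ is a set of compound elements of $S_{k+1}$.

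**Lemma 10.** *If $\Sigma$ is realized on level $k$, then the lattice of $\Sigma$-closed subsets of $X$ embeds into $\mathbb F_{k+1}$.*

**Proof:** Every $Y\subseteq X$ is closed in $\mathbb F_k$ by Lemma 3. Moreover, $A(Y)\cap\Sigma=\emptyset$ exactly when $X\setminus Y$ is $\Sigma$-closed. So for a $\Sigma$-closed set $C$, the family $f(C)=H(X\setminus C)\setminus\Sigma$ is open with support $X\setminus C$. Thus $f$ is injective, and $f(C\cap C')=f(C)\cup f(C')$.

Let $\mathcal U\subseteq f(C)\cap f(C')$ be open, with support $Y$. Then $Y\subseteq X\setminus(C\cup C')$ and $A(Y)\cap\Sigma=\emptyset$. Hence $X\setminus Y$ includes $C\vee C'$, and $\mathcal U\subseteq f(C\vee C')$. Taking complements of the families $f(C)$ gives the embedding. $\square$

The implications of one level can serve as the points of the next.

**Lemma 11.** *Let $\Sigma$ be a set of implications on $X$, realized on level $k$. Consider triples $(e,g,I)$, where $e\in\Sigma$, the point $g$ is in the premise of $e$, and $I\subseteq X$ avoids the premise of $e$ and all conclusions of $\Sigma$. To such a triple associate the implication*
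$$\{\beta\in\Sigma\mid \beta\text{ has conclusion }g\text{ and its premise avoids }I\}\to e.$$
*Any set of these implications with nonempty premises, on the ground set $\Sigma$, is realized on level $k+1$.*

**Proof:** The set $K=I\cup\{g\}$ is closed, and $A(K)\cup\{e\}$ is open. Choose a child $\Gamma$ of $e$ inside this family, with support $Y\subseteq K$. As $e\cap K=\{g\}$, we have $g\in Y$. As $g\in e_*$, we have $e\notin A(Y)$. By Lemma 1, $e$ is the only root of $\Gamma$, and $\Gamma_*=A(Y)\subseteq A(K)$.

An element $\beta\in\Sigma$ belongs to $A(K)$ exactly when its conclusion is $g$ and its premise avoids $I$. In that case it also belongs to $A(Y)$. So $\Gamma_*\cap\Sigma$ is the required premise. $\square$

**Proposition 5.** *If some level has a cycle, then every finite lattice embeds into $\mathbb F_k$ for all large $k$. Moreover, there is a constant $c$ such that $n_k\ge\operatorname{tow}(\lfloor k/2\rfloor-c)$ for all large $k$.*

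**Proof:** Let $(x_i^0)_{i\in\mathbb Z/m}$ be a cycle of least length over all levels, so $m\ge2$. We consider three sets of implications, with $i\in\mathbb Z/m$, $s\in[r]$ and $\emptyset\neq B\subseteq[r]$:
$$\begin{aligned}
\Sigma^1_r&:\quad g_{i-1}\to g_i,\qquad u_{i,s}\to g_i;\\
\Sigma^2_r&:\quad \{g_{i-1},u_{i,s}\}\to g_i;\\
\Sigma^3_r&:\quad \{v_{i-1,t}\mid t\in B\}\to v_{i,s}.
\end{aligned}$$

*First, every $\Sigma^1_r$ is realized on some level.* Let $x_i^1$ be a child of $x^0_i$ with $x^0_{i-1}$ in its lower part, and put $x_i^{t+2}=[x_{i-1}^t,x_i^{t+1}]$. For each $t$, the elements $x_i^t$ form a cycle. They are distinct by the minimality of $m$.

The element $x_i^{t+2}$ has the $|A(x_{i-1}^t)|+1$ distinct children $[V,x_i^{t+2}]$, where $V\in x_i^{t+2}$. All but one of them are compound and have a single root. So for large $t$, each $x_i^t$ is the only root of $r$ compound children $V_{i,1},\dots,V_{i,r}$ different from $x_i^{t+1}$.

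Put $g_i=x_i^{t+2}$ and $u_{i,s}=V_{i-1,s}^+$. These compound elements have single, pairwise distinct roots, and $(g_i)_*=A(x_{i-1}^t)$. By Lemma 2, the families $[x_{i-1}^{t+1},g_i]$ and $[V_{i-1,s},g_i]$ realize $\Sigma^1_r$.

*Second, each of the following transitions takes one level, by Lemma 11.* Primes denote the new points.

1. From $\Sigma^1_r$ to $\Sigma^2_r$. Let $g'_i=(g_{i-1}\to g_i)$ and $u'_{i,s}=(u_{i-1,s}\to g_{i-1})$. The triple $(g'_i,\,g_{i-1},\,\{u_{i-1,t}\mid t\ne s\})$ gives $\{g'_{i-1},u'_{i,s}\}\to g'_i$.

2. From $\Sigma^2_r$ to $\Sigma^3_r$. Let $v'_{i,s}=(\{g_{i-1},u_{i,s}\}\to g_i)$. The triple $(v'_{i,s},\,g_{i-1},\,\{u_{i-1,t}\mid t\notin B\})$ gives $\{v'_{i-1,t}\mid t\in B\}\to v'_{i,s}$.

3. From $\Sigma^3_r$ to $\Sigma^2_{r'}$, where $r\ge3$ and $r'=\binom{r-1}{\lfloor (r-1)/2\rfloor}$. Let $B$ range over the subsets of $[r-1]$ of size $\lfloor(r-1)/2\rfloor$. Keep only the implications
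$$g'_i=(v_{i-1,r}\to v_{i,r}),\qquad u'_{i,B}=(\{v_{i-2,t}\mid t\in B\}\to v_{i-1,r}).$$
The triple $(g'_i,\,v_{i-1,r},\,\{v_{i-2,t}\mid t\in[r-1]\setminus B\})$ gives $\{g'_{i-1},u'_{i,B}\}\to g'_i$.

For $r\ge12$ we have $r'/2\ge2^{r-2}/r\ge2^{r/2}$. Starting from $\Sigma^2_{12}$ and alternating transitions 2 and 3, we gain one exponential every two levels. This proves the lower bound on $n_k$.

*Finally, let $L$ be a finite lattice.* Replacing it by its product with its dual, we may assume that it is self-dual. Represent it by a closure operator $\Psi$ on some $[r]$ with $\Psi(\emptyset)=\emptyset$. Keep the implications of $\Sigma^3_r$ with $s\in\Psi(B)$. They include all implications $v_{i-1,s}\to v_{i,s}$. So their closed sets are exactly the sets $\{v_{i,s}\mid i\in\mathbb Z/m,\ s\in C\}$ with $\Psi(C)=C$. By Lemma 10, $L$ embeds into some $\mathbb F_k$. Being self-dual, it embeds into all later ones. $\square$

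## 7 Growth of the alternating sequence

We can now state the classification.

**Theorem 1.** *Let $\mathbb F$ be a closure system on a finite nonempty set, and let $d$ be the depth of $\mathbb F_{max}$.*

1. *If $d=1$, that is, if $\mathbb F_{max}$ is coatomistic, then $\mathbb F_{k+1}=\mathbb F_k^\top$ for all $k$.*
2. *If $2\le d<\infty$, there are constants $a,b>0$ such that, for all large $k$,*
$$\exp_{d-1}(ak)\le n_k\le\exp_{d-1}(bk).$$
*Up to isomorphism, only finitely many simple lattices are sublattices of the $\mathbb F_k$.*
3. *If $d=\infty$, there is a constant $c$ such that, for all large $k$,*
$$\operatorname{tow}(\lfloor k/2\rfloor-c)\le n_k\le\operatorname{tow}(\lfloor k/2\rfloor+c).$$
*Every finite lattice embeds into $\mathbb F_k$ for all large $k$.*

**Proof:** If $\mathbb F_k$ is coatomistic, its irreducible sets form an antichain. Then (1) gives $\mathbb F_{k+1}=\mathbb F_k^\top$, which is again coatomistic. This proves item 1.

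If $d$ is finite, there is no loop by Proposition 1, and $d=\ell$ by Proposition 2. Item 2 follows from Propositions 1 and 3.

If $d=\infty$, there is a loop by Proposition 2, and a cycle by Proposition 4. Proposition 5 gives all of item 3 except the upper bound. By item 3 of Lemma 1, $n_{k+2}\le2^{n_k}n_{k+1}$. So if $M\ge2$ bounds $n_k$ and $n_{k+1}$, then $M'=2^{3M}$ bounds $n_{k+2}$ and $n_{k+3}$. Since $4M'\le2^{4M}$, the upper bound follows. $\square$

The depth can be computed in polynomial time from the list of members of $\mathbb F_{max}$. By Propositions 1 and 2, it equals $\ell$ if level $0$ has no loop and its canonical filtration is good, and it is infinite otherwise. The following examples show that every value occurs.

**Example 1.** On $\{a_1,b_1,\dots,a_d,b_d\}$, take the implications $a_ib_i\to a_{i+1}b_{i+1}$ for $i<d$. This system is its own largest extension. Its irreducible sets consist of one element from each of the first $i$ pairs, for some $i$, and the element of the $i$-th pair is the root. Thus $\ell=d$. All fibres of the canonical filtration are Boolean, so the depth is $d$.

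**Example 2.** The intervals of the chain $1<2<3<4$, with the empty set, form a closure system with eleven members. It is its own largest extension. The irreducible sets $\{1,2,3\}$ and $\{2,3,4\}$ show that $2\prec3\prec2$. So the depth is infinite, and every finite lattice embeds into a term of its alternating sequence.

**Corollary 2.** *The number of meet-irreducible sets of the largest extension is not bounded by a polynomial in the number of points and meet-irreducible sets of the given system. Such a bound already fails among the systems $\mathbb F_k^\top$ obtained from any one $\mathbb F$ with $4\le d\le\infty$.*

**Proof:** The system $\mathbb F_k^\top$ has $n_{k+1}$ points and $n_k$ meet-irreducible sets. Its largest extension has $n_{k+2}$ meet-irreducible sets. A polynomial bound would give $n_k\le\exp_2(O(k))$, contrary to Theorem 1. $\square$

## 8 Conclusion

The depth of the largest extension decides whether the alternating sequence stops, determines its order of growth, and decides whether it produces all finite lattices as sublattices. Two questions remain open. For finite depth $d\ge2$, we do not know whether the $(d-1)$-fold logarithm of $n_k$, divided by $k$, converges. We also do not know the complexity of computing the depth from the meet-irreducible sets of $\mathbb F$, without listing $\mathbb F_{max}$.
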